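# An Exact Permutation Test with Minimax Size Distortion in Stratified Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a subvector of coefficients in a linear regression whose nuisance regressors define strata. We construct a randomized permutation test that is exact when the errors are exchangeable within strata, given the regressors. Suppose instead that observations are independent, that errors are only centered and uncorrelated with the regressors within strata, that $q>2$ joint moments are bounded, and that the score variance is nondegenerate. The null rejection probability then differs from the nominal level by at most $C\delta^2n^{2-q}$, at every sample size. Here $n$ counts the observations in non-singleton strata, and $\delta$ is a weighted total variation distance from independence, per observation. For bounded variables the distortion is exponentially small. The data may be discrete and the number of strata is unrestricted. With slightly more than four moments, the test has the local power of the robust Wald test. No test with that local power can improve the order $\delta^2n^{2-q}$.

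**Keywords:** permutation tests, heteroskedasticity, finite-sample guarantees, size distortion, Stein's method.

## 1 Introduction

Robust permutation tests offer two guarantees. They are exact under independence, and they are asymptotically valid under a moment restriction. D'Haultfœuille and Tuvaandorj (2024), DT hereafter, obtain both for the coefficient $\beta$ in
$$y=X\beta+Z\gamma+u.\tag{1.1}$$
Their stratified randomization (SR) test permutes the data within the $S$ strata defined by the values of $Z$.

Neither guarantee bounds the error at a given sample size when independence fails, even slightly. DT list such finite-sample guarantees as an open problem. The problem matters because the case for permuting, rather than using a Wald test or the bootstrap, is much stronger if the benefit of exactness extends to distributions close to independence. We therefore ask how small the size distortion can be, as a function of the sample size and of the distance from independence, for a test that keeps the power of the Wald test.

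We determine this distortion up to constants. Let $\delta$ be the average weighted total variation distance between the law of one observation and its counterpart under independence. Assume independent observations, DT's exogeneity condition, $q>2$ joint moments and a nondegenerate score variance. Our test $\phi$ is exact under conditional independence and otherwise satisfies, under the null,
$$|\mathrm E[\phi]-\alpha|\le C\,\delta^2\,n^{2-q}.\tag{1.2}$$
For $q=3$, this is the square of the product of $\delta$ and the Berry–Esseen rate. Under fixed heteroskedasticity, the distortion is $O(n^{-2})$ for $q=4$, $O(n^{-6})$ for $q=8$, and exponentially small for bounded variables. The same test achieves all these rates. It needs no Cramér condition, no identical distributions and no restriction on $S$.

With slightly more than four moments, the test has the local power of the Wald test. We also prove that (1.2) cannot be improved by any test with that local power, exact or not. By contrast, the distortion of the SR test can be of order $\delta S/n$ even for bounded variables.

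The construction uses no Edgeworth expansion. Stein's method approximates a smooth test function, minus its Gaussian mean, by a leave-out sum with mean exactly zero. We use that sum itself to define the test. We solve the Stein equation twice, so that each term contains two independent centered factors, and we truncate these factors symmetrically. Truncation is then the only source of distortion. Its effect enters as a square and vanishes under independence. The main work is to prove that the resulting statistic lies in $[0,1]$ for every data set.

Our results concern what is attainable. The test is randomized, although it agrees with a Wald test with probability tending to one. Its constants are not optimized, and we make no claim about its power in small samples.

**Related literature.** Studentized permutation tests with the two guarantees above were developed by Janssen (1997), Chung and Romano (2013) and DiCiccio and Romano (2017). Lei and Bickel (2021), Wen, Wang and Wang (2025) and Pouliot (2024) obtain finite-sample validity under exchangeable errors with more general nuisance regressors. Pouliot's test is also asymptotically robust to heteroskedasticity.

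Toulis (2019) gives finite-sample bounds for approximate randomization tests when the errors satisfy an invariance. Kim et al. (2022) and Li, Zhou and Zhang (2026) bound the effect of a failure of invariance through total variation distances between laws of the whole sample. Such distances do not vanish under fixed heteroskedasticity. Xia et al. (2026) study a related double robustness question for the $F$-test.

Bootstrap refinements (Beran, 1988; Hall, 1992) and prepivoted permutation tests (Fogarty, 2021) gain a fixed number of orders of accuracy, under conditions that validate Edgeworth expansions. Romano and Wolf (2000) and Gossner and Schlag (2013) give conservative procedures when a bound on the outcome is known. We bound both over- and under-rejection, and our test uses no such knowledge. Some restriction on the tails is unavoidable (Bahadur and Savage, 1956).

Several ingredients are borrowed. Hoeffding (1977) showed that, under moment constraints, symmetric unbiased estimators of zero are leave-one-out sums. The Stein equation and its use under local dependence come from Stein (1972) and Chen and Shao (2004). Our variance estimator has the dyadic form of Fafchamps and Gubert (2007), and $\delta$ is a pseudomoment in the sense of Zolotarev (1997). To our knowledge, the test, the bound (1.2) and its optimality are new even for a single stratum.

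**Organization of the paper.** Section 2 defines the test. Section 3 states its properties and the lower bound. Section 4 concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 The set-up and the test

### 2.1 Pairs and leave-out statistics

We test $H_0:\beta=\beta_0$ in (1.1), where $\beta\in\mathbb R^k$, at level $\alpha\in(0,1)$. All probabilities are conditional on $Z$. A stratum is a maximal set of observations with the same value of $Z_i$.

We discard singleton strata. Thus $n$ is the number of remaining observations, and the stratum sizes satisfy $n_s\ge2$. The condition $n\to\infty$ is then equivalent to $n-S\to\infty$ in the original sample. Write $[n]=\{1,\dots,n\}$ and $v=y-X\beta_0$. Let $\tilde X$ be $X$ demeaned within strata, and let $\mathbb S_n$ be the group of within-stratum permutations.

A *pair* is a set $e=\{i,j\}$ of two observations in the same stratum $s$. Define
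$$\kappa_e=(X_i-X_j)(v_i-v_j),\qquad w_e=1/n_s,\qquad \xi_e=w_e\kappa_e .$$
We write $e\sim f$ if $e\cap f\neq\emptyset$, which includes $e=f$. For positive definite $V$, let $\|a\|_V=(a'V^{-1}a)^{1/2}$. For $A\subset[n]$, define
$$T_A=\sum_{e\subset A}\xi_e,\qquad V_A=\sum_{e,f\subset A,\ e\sim f}\xi_e\xi_f',$$
$$\mathcal W_A=\|T_A\|_{V_A}^2,\qquad L_A=\sum_{e\subset A}w_e\|\kappa_e\|_{V_A}^3 .$$
If $V_A$ is not positive definite, we set $L_A=\infty$ and $\mathcal W_A=0$.

One has $T_{[n]}=\tilde X'v$. Hence $\mathcal W\equiv\mathcal W_{[n]}$ is a Wald statistic built on the same score as the SR statistic. The quantity $L_A$ is an empirical Lyapunov ratio.

### 2.2 Construction of the test

Let $p_k$ and $x_\alpha$ be the density and the $1-\alpha$ quantile of the $\chi^2_k$ distribution. Fix a smooth nonincreasing function $K$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For a small tuning parameter $\eta>0$, let
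$$\psi(x)=1-\eta-(1-2\eta)K\big((x-\bar x_\eta)/\eta\big),$$
where $\bar x_\eta$ solves $\int\psi\, p_k=\alpha$. The function $\psi$ is a smoothed rejection rule with values in $[\eta,1-\eta]$, and $\bar x_\eta\to x_\alpha$ as $\eta\to0$. We take $\eta\le\eta_0$, where $\eta_0<\min(\alpha,1-\alpha)$ is small enough that $\bar x_\eta\in[x_\alpha/2,2x_\alpha]$ for all such $\eta$.

Define
$$g(x)=\frac{1}{2xp_k(x)}\int_x^\infty(\psi(t)-\alpha)p_k(t)\,dt,\qquad h(x)=\int_0^\infty g(x+2t)e^{-t}dt .$$
Differentiation shows that these functions solve the two Stein equations
$$(x-k)g-2xg'=\psi-\alpha,\qquad h-2h'=g.\tag{2.1}$$

Let $c_0$ and $c_1$ be the constants of Theorem 3.1 below, and let $\varepsilon=c_1\eta^5$. Put
$$H_A=K(L_A/\varepsilon^3)\,h(\mathcal W_A)\,V_A^{-1},\qquad \theta_e(V)=K(\|\kappa_e\|_V/c_0).$$
For disjoint pairs $e,f$, let $A=[n]\setminus(e\cup f)$ and
$$U_{ef}=\theta_e(V_A)\,\theta_f(V_A)\;\xi_e'H_A\xi_f ,$$
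with $U_{ef}=0$ if $L_A=\infty$. The test rejects $H_0$ with probability
$$\phi=\alpha+\sum_{(e,f):\,e\cap f=\emptyset}U_{ef},\tag{2.2}$$
where the sum is over ordered couples $(e,f)$.

To see the idea, take $k=1$ and $V_{[n]}=1$. A Taylor expansion gives $\sum_e\xi_eF(T_{[n]\setminus e})\approx T_{[n]}F(T_{[n]})-F'(T_{[n]})$, so a leave-out sum acts like the Stein operator. The double sum (2.2) applies this operator twice. By (2.1), it returns approximately $\psi(\mathcal W)-\alpha$. The cutoffs keep the sum small when the approximation fails.

A confidence region is obtained by inverting the test, using one uniform draw for all $\beta_0$. Its coverage error equals the size distortion studied below.

## 3 Statistical properties of the test

### 3.1 Exactness under conditional independence

**Assumption 1.** Conditional on $X$, the vectors $u_\pi=(u_{\pi(1)},\dots,u_{\pi(n)})'$ and $u$ have the same distribution for all $\pi\in\mathbb S_n$.

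This holds if $u$ is independent of $X$ given $Z$ and exchangeable within strata. It requires no moments.

**Theorem 3.1 (Exactness).** *There are constants $c_0,c_1\in(0,1)$, depending only on $k$, $\alpha$ and $K$, such that the following hold for every $\eta\le\eta_0$ and every data set.*

1. *$0\le\phi\le1$.*
2. *If $L_{[n]}\le\varepsilon^3/2$, then $|\phi-\psi(\mathcal W)|\le\eta$.*
3. *The average of $\phi$ over the permuted data $(X,v_\pi)$, $\pi\in\mathbb S_n$, equals $\alpha$.*

*In particular, $\mathrm E[\phi\mid X]=\alpha$ under $H_0$ and Assumption 1.*

Point 3 says that $\phi$ is a permutation test in the sense of Lehmann and Stein (1949), although computing it does not involve drawing permutations.

### 3.2 Size distortion under weaker exogeneity conditions

Let $\omega(x,u)=(1+\|x\|)^q(1+|u|)^q$ and $\Sigma_n=\mathrm{Var}(\tilde X'u)$.

**Assumption 2.** For some $q>2$, $M<\infty$ and $\lambda>0$:

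- (a) the observations $(X_i,u_i)$ are independent;
- (b) $\mathrm E[u_i]=0$ and $\mathrm E[X_iu_i]=0$ for all $i$;
- (c) $\mathrm E[\omega(X_i,u_i)]\le M$ for all $i$;
- (d) $\lambda_{\min}(\Sigma_n)\ge\lambda n$.

Conditions (a) and (b) are those of DT. Condition (c) follows from $2q$ bounded moments of $X_i$ and $u_i$. If the regressors are bounded, it only requires $q$ moments of $u_i$. The regressors may be nonrandom.

Let $P_i$ be the law of $(X_i,u_i)$. Let $Q_i$ be the product of the law of $X_i$ and the average law of the errors in the stratum of $i$. Independent draws from $Q_1,\dots,Q_n$ satisfy Assumption 1. We measure the departure from independence by
$$\delta_i=\int\omega\,d|P_i-Q_i|,\qquad \delta=\frac1n\sum_{i=1}^n\delta_i .$$
If observations are identically distributed within strata, $Q_i$ is the product of the marginals of $P_i$. Under Assumption 2, $\delta\le M+M^2$.

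**Theorem 3.2 (Size distortion).** *Suppose that $H_0$ and Assumption 2 hold. For every $n$, every configuration of strata and every $\eta\le\eta_0$,*
$$|\mathrm E[\phi]-\alpha|\le C\,\delta^2\,n^{2-q},$$
*where $C$ depends only on $(k,\alpha,K,q,M,\lambda)$. If also $\|X_i\|\le B$ and $|u_i|\le B$ for all $i$, then*
$$|\mathrm E[\phi]-\alpha|\le C\,\delta^2e^{-n/C},$$
*where $C$ may also depend on $B$.*

The test does not use $q$, $M$, $\lambda$, $B$ or $\delta$, and the bounds do not depend on the tuning parameter.

As an example, let $X_i$ be bounded and $u_i=(1+t\,\sigma(X_i))\epsilon_i$, with $\sigma$ bounded and $\epsilon_i$ standard normal and independent of $X_i$. Then $\delta=O(|t|)$ as $t\to0$. A bound through the total variation distance of the whole sample is of order $|t|\sqrt n$. Under Assumption 2, Theorem 3.2 gives $O(t^2n^{-J})$ for every $J$.

**Remark 1.** With $S=1$, the theorem covers tests of zero correlation. With binary $X_i$, it also covers the nonparametric Behrens–Fisher problem. Theorems 3.1 and 3.2 apply as well to the Anderson–Rubin version of the test, in which $X$ contains instruments and $v$ is the structural residual under the null. They involve no condition on instrument strength.

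### 3.3 Power

Let $\Pi^*(\nu)=P(\chi^2_k(\nu)>x_\alpha)$, where $\nu$ is the noncentrality parameter. Distributions and strata may vary with $n$.

**Theorem 3.3 (Power).** *Suppose that Assumption 2 holds with fixed $(q,M,\lambda)$, and that $\mathrm E[\|X_i\|^{2q}+|u_i|^{2q}]$ is uniformly bounded. Let $\eta=\min(\eta_0,1/\log n)$, $\beta=\beta_0+\Delta_n$, $m_n=\mathrm E[\tilde X'\tilde X]\Delta_n$ and $n\to\infty$.*

1. *If $\Delta_n=O(n^{-1/2})$, then $\mathrm E|\phi-1(\mathcal W>x_\alpha)|\to0$ and $\mathrm E[\phi]-\Pi^*(m_n'\Sigma_n^{-1}m_n)\to0$.*
2. *If $\Delta_n=O(1)$, $\|m_n\|/\sqrt n\to\infty$ and $\liminf\lambda_{\min}(\mathrm E[V_{[n]}])/n>0$, then $\mathrm E[\phi]\to1$. The last condition holds automatically if $\Delta_n\to0$.*

Suppose that observations are identically distributed within strata and $S/n\to0$. Then $\tilde X'u$ differs from $\sum_i(X_i-\mathrm E[X_i])u_i$ by a sum of $S$ independent centered terms with bounded variances. The local power in Point 1 therefore equals the one that DT obtain for the SR test.

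### 3.4 Optimality

Let $\mathcal P_n(d)$ be the set of null distributions that satisfy Assumption 2 with given $(q,M,\lambda)$ and have $\delta\le d$. The worst-case distortion of a possibly randomized test $\varphi$ is
$$\mathcal D_n(\varphi,d)=\sup_{P\in\mathcal P_n(d)}|\mathrm E_P[\varphi]-\alpha| .$$

The constant test has no distortion, so a lower bound needs some power requirement. We impose one in a single benchmark model. There, $\gamma=0$, the $X_i$ are uniform on $\{-1,1\}^k$, the $u_i$ are standard normal, and all these variables are independent. Let $\Pi_\varphi(t)$ be the power of $\varphi$ in this model at $\beta=\beta_0+(t/\sqrt n,0,\dots,0)'$.

**Theorem 3.4 (Lower bound).** *Let $q>2$, $\lambda\le1/2$ and $M\ge M_0+1$, where $M_0$ is the value of $\mathrm E[\omega(X_i,u_i)]$ in the benchmark model. For each $\rho>0$ there is $c>0$, depending only on $(k,q,\rho)$, with the following property. For every $n$, every configuration of strata, every $d\in[0,1]$ and every test with $\Pi_\varphi''(0)\ge\rho$,*
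$$\mathcal D_n(\varphi,d)\ge c\,d^2n^{2-q}.$$

The distributions used in the proof are i.i.d. and satisfy $\mathrm E[u_i\mid X_i]=0$. Strengthening the exogeneity condition to mean independence would thus not improve the rate.

In the benchmark model, the Wald test has local power $\Pi^*(t^2(n-S)/n)+o(1)$. We say that a sequence of tests *has Wald power* if $\Pi_{\varphi_n}(0)\to\alpha$ and, for all $t$,
$$\liminf_{n\to\infty}\big\{\Pi_{\varphi_n}(t)-\Pi^*(t^2(n-S)/n)\big\}\ge0.$$

**Corollary 3.5 (Minimax distortion).** *Let $(q,M,\lambda)$ be as in Theorem 3.4. There are constants $c,C>0$ such that:*

1. *every sequence of tests with Wald power satisfies $\mathcal D_n(\varphi_n,d)\ge c\,d^2n^{2-q}$ for all large $n$ and all $d\in[0,1]$;*
2. *the test (2.2), with $\eta$ as in Theorem 3.3, has Wald power, is exact under Assumption 1, and satisfies $\mathcal D_n(\phi,d)\le C\,d^2n^{2-q}$.*

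Exactness under independence therefore costs nothing, either in local power or in the order of the distortion.

### 3.5 Comparison with the SR test

The SR test does not satisfy a bound like (1.2). Take $k=1$, strata of common size $m\ge3$, and i.i.d. observations. Let $X_i$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Given $X_i$, let $u_i$ be symmetric on $\{-1,0,1\}$ with variance $1/2+t(X_i^2-1/2)$, where $t\in(0,1]$. Assumption 2 holds for every $q$, and $\delta$ is proportional to $t$.

**Proposition 3.6.** *In this design, with $m$ fixed and $S\to\infty$, the null rejection probability of the SR test based on all of $\mathbb S_n$ tends to*
$$P\left(\chi_1^2>x_\alpha\Big[1-\frac{t(m-2)}{(m-1)(m+t(m-1))}\Big]\right)\ \ge\ \alpha+\frac{x_\alpha p_1(x_\alpha)}{4}\,\frac tm .$$

The cause is the bias of White's variance estimator with fixed effects, identified by Stock and Watson (2008). In particular, $n-S\to\infty$ is not enough for the validity of the SR test, a possibility that DT raise. If $m$ grows slowly enough, then $S/n=1/m\to0$, but the distortion remains at least a constant times $\delta S/n$. On the same designs, the distortion of $\phi$ is exponentially small.

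## 4 Conclusion

In stratified linear regressions with independent observations, $q$ moments and a nondegenerate score, the smallest size distortion compatible with Wald power is of order $\delta^2n^{2-q}$. One randomized permutation test, exact under conditional independence, attains this order for every $q>2$ and every configuration of strata.

Two questions remain. The first is whether the constants in (2.2) can be chosen to give good power at moderate sample sizes. The second concerns continuous nuisance regressors, for which the sign change that we use within pairs is not available.

## A Proofs

### A.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Constants $C$ may change from line to line. A pair *meets* a set if it contains one of its elements. Since $\sum_{e\ni i}w_e\le1$ for each $i$,
$$\sum_{e\text{ meets }R}w_e\le|R|,\qquad \sum_{f:\,f\sim e}w_f\le2,\qquad \sum_{e\sim f}w_ew_f\le n.\tag{A.1}$$

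### A.2 Theorem 3.1

We start with Point 3. Swapping $v_i$ and $v_j$, where $e=\{i,j\}$, changes the sign of $\xi_e$ and leaves every other factor of $U_{ef}$ unchanged. Hence each $U_{ef}$ averages to zero over $\mathbb S_n$. Under $H_0$, within-stratum differences of $v$ and of $u$ coincide. Given Point 1, this also proves the last statement of the theorem.

Points 1 and 2 are deterministic and hold for arbitrary vectors $\kappa_e$. We assume that $\varepsilon\le\min(c_0,\eta^2)$ and that $\varepsilon$ is below a small absolute constant. The final choice of $c_1$ ensures this. In this subsection, $C$ and $O(\cdot)$ depend only on $(k,\alpha,K)$. In particular, they do not depend on $c_0$, $\varepsilon$ or $\eta$.

The quantities $L_A$, $\mathcal W_A$ and $U_{ef}$ do not change when all the $\kappa_e$ are multiplied by the same invertible matrix. We may therefore normalize any one positive definite $V_A$ to be the identity.

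**Step 1: Elementary bounds.** Fix $A$ and consider only pairs contained in $A$. Let
$$\ell=\sum_e w_e\|\kappa_e\|^3,\qquad b_e=\sum_{f:\,f\sim e}\|\xi_f\|.$$
Hölder's inequality and (A.1) give $\sum_{e\ni i}\|\xi_e\|\le\ell^{1/3}$ and $b_e^3\le4\sum_{f\sim e}w_f\|\kappa_f\|^3$. Thus $\sum_e w_eb_e^3\le8\ell$. Using Hölder's inequality again, we obtain, for $R\subset A$,
$$\max_e b_e\le2\ell^{1/3},\qquad \sum_e\|\xi_e\|b_e^2\le4\ell,\tag{A.2}$$
$$\|V_A-V_{A\setminus R}\|\le2\sum_{e\text{ meets }R}\|\xi_e\|b_e\le4|R|\,\ell^{2/3}.\tag{A.3}$$

**Step 2: A dichotomy.** Call $A$ *regular* if $L_A\le4\varepsilon^3$. Call a set $R\subset A$ with $1\le|R|\le4$ *active in $A$* if $L_{A\setminus R}<\varepsilon^3$. We claim that, if $A$ is not regular, there is a set of at most eight observations that intersects every active set.

Suppose that $R_1,R_2,R_3$ are disjoint and active, and let $B_j=A\setminus R_j$. Applying (A.3) to $B_j$, normalized so that $V_{B_j}=I$, gives
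$$(1-16\varepsilon^2)V_{B_j}\preceq V_{B_j\cap B_l}\preceq(1+16\varepsilon^2)V_{B_j}.$$
Hence $V_{B_j}\preceq(1+C\varepsilon^2)V_{B_1}$, with an absolute constant $C$. Now normalize $V_{B_1}=I$. Each pair in $A$ avoids one of the three sets $R_j$, so it lies in some $B_j$. The quantity $\ell$ associated with $A$ is therefore at most $3(1+C\varepsilon^2)\varepsilon^3$. By (A.3), $\|V_A-I\|\le C\varepsilon^2$, and $A$ is regular.

Thus, if $A$ is not regular, a maximal family of disjoint active sets has at most two members. Its union proves the claim.

**Step 3: Leave-out sums when $L_A\le8\varepsilon^3$.** Normalize $V_A=I$, and write $T=T_A$, $x=\|T\|^2$ and $G=K(L_A/\varepsilon^3)$. Then $\ell\le8\varepsilon^3$ and $b_e\le4\varepsilon$.

For $B\subset A$, let $r_B$ be the vector with entries $\varepsilon^{-3}w_e\|\kappa_e\|^3\,1(e\subset B)$, indexed by the pairs in $A$. Let $z_B=(T_B,V_B,r_B)$. On triples $z=(t,V,r)$ with $V$ symmetric, we use the norm $\|t\|+\|V\|+\|r\|_1$. Define
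$$H(z)=K\Big(\sum_{e:\,\kappa_e\ne0}r_e\frac{\|\kappa_e\|_V^3}{\|\kappa_e\|^3}\Big)\,h(\|t\|_V^2)\,V^{-1},$$
so that $H(z_B)=H_B$. All points at which we evaluate $H$ below lie in the convex set
$$\mathcal Z=\{z:\|t-T\|\le1,\ \|V-I\|\le1/2,\ \|r\|_1\le24\}.$$

On $\mathcal Z$, the argument of $K$ has bounded derivatives, with bounds that do not depend on the number of pairs. Also, $1+\|t\|_V^2$ is of exact order $1+x$, and its derivatives are $O(1+x)$. Lemma B.1 and the chain rule give
$$\|D^jH(z)\|\le C\eta^{-j}/(1+x),\qquad 0\le j\le4,\quad z\in\mathcal Z.\tag{A.4}$$

Let $d_e=z_A-z_{A\setminus e}$. Its first component is $N_e=\sum_{f\sim e}\xi_f$, so $\|N_e\|\le b_e$. Let $s_e$ be the norm of its other two components. Then $s_e\le\sum_{f\sim e}(2\|\xi_f\|b_f+r_{A,f})$, and (A.2) gives
$$\sum_e\|\xi_e\|(b_e^2+s_e)\le3\sum_f\|\xi_f\|b_f^2+\sum_fr_{A,f}\,b_f\le C\varepsilon.\tag{A.5}$$

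For $a=1,\dots,k$, define the operator $\mathcal T_aF(z)=\sum_e\xi_{e,a}F(z-d_e)$. Since $\sum_e\xi_e=T$ and $\sum_e\xi_eN_e'=V_A=I$,
$$\mathcal T_a=T_a-\partial_a+\mathcal R_a.\tag{A.6}$$
Here $T_a$ is a constant, $\partial_a=\partial/\partial t_a$, and
$$\mathcal R_aF(z)=\sum_e\xi_{e,a}\{F(z-d_e)-F(z)+N_e'\nabla_tF(z)\}.$$
We use a second-order Taylor bound in $t$ and a first-order bound in $(V,r)$. With (A.5), they show that $|\mathcal R_aF|$ is at most $C\varepsilon$ times a bound on the first two derivatives of $F$. Moreover, $\mathcal R_a$ commutes with differentiation.

*Single sums.* Let $\vartheta$ be $\theta_e$ or $1-\theta_e$, for any pair $e$, not necessarily in $A$. On $\{\|V-I\|\le1/2\}$, this function is constant unless $\|\kappa_e\|\le2c_0$. Its first two derivatives are therefore bounded by $C$ there. Apply (A.6) to the entries of $\vartheta H$ and use $h-2h'=g$. This gives
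$$\sum_{f\subset A}\vartheta(V_{A\setminus f})H_{A\setminus f}\,\xi_f=\vartheta(I)\,G\,g(x)\,T+O(\varepsilon\eta^{-2})=O(1),\tag{A.7}$$
where the last step uses $|g(x)|\le C/(1+x)$.

Call $f$ *large* if $\|\kappa_f\|>c_0/3$. If $f$ is not large, then $\theta_f(V)=1$ whenever $\|V-I\|\le1/2$. Also,
$$\sum_{f\subset A,\ f\text{ large}}\|\xi_f\|\le9\ell/c_0^2\le72\varepsilon.\tag{A.8}$$
Hence the sum in (A.7) remains $O(1)$ when the factor $\theta_f(V_{A\setminus f})$ is inserted.

*The double sum.* By (A.4) and (A.6),
$$\sum_{e,f}\xi_e'H(z_A-d_e-d_f)\xi_f=\sum_{a,b}\mathcal T_a\mathcal T_bH_{ab}(z_A)=\sum_{a,b}(T_a-\partial_a)(T_b-\partial_b)H_{ab}(z_A)+O(\varepsilon\eta^{-4}).$$
In the cross terms, the factor $T_a$ is absorbed by $1/(1+x)$ in (A.4). The main term equals $G\{xh-4xh'+2kh'+4xh''\}$, with $h$ and its derivatives evaluated at $x$.

We next remove the couples with $e\sim f$. Replacing $H(z_A-d_e-d_f)$ by $H(z_A)$ in these terms costs at most $C\eta^{-1}\sum_e\|\xi_e\|b_e(b_e+s_e)=O(\varepsilon/\eta)$. After this replacement, they sum to $\operatorname{tr}(H_AV_A)=kG\,h(x)$.

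For disjoint $e,f$, inclusion–exclusion gives $z_{A\setminus(e\cup f)}=z_A-d_e-d_f+d_{ef}$. Here $d_{ef}$ collects the summands of $z_A$ that involve both an observation of $e$ and an observation of $f$. Exchanging the order of summation,
$$\sum_{e\cap f=\emptyset}\|\xi_e\|\|\xi_f\|\|d_{ef}\|\le\sum_{e}(\|\xi_e\|+r_{A,e})b_e^2+\sum_{e\sim f}\|\xi_e\|\|\xi_f\|(b_e+b_f)^2\le C\varepsilon^2.$$
Inserting $d_{ef}$ thus costs $O(\varepsilon^2/\eta)$. Finally, (2.1) implies
$$(x-k)h-4xh'+2kh'+4xh''=(x-k)g-2xg'=\psi-\alpha .$$
We conclude that
$$\sum_{e,f\subset A,\ e\cap f=\emptyset}\xi_e'H_{A\setminus(e\cup f)}\xi_f=G\{\psi(\mathcal W_A)-\alpha\}+O(\varepsilon\eta^{-4}).\tag{A.9}$$

**Step 4: The case where $[n]$ is not regular.** Since $|h|\le C$ and $\theta_e(V)\|\kappa_e\|_V\le c_0$, we always have
$$|U_{ef}|\le Cc_0^2w_ew_f.\tag{A.10}$$
We claim that, for every $e$,
$$\Big|\sum_{f:\,f\cap e=\emptyset}U_{ef}\Big|\le Cc_0w_e.\tag{A.11}$$
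Let $A=[n]\setminus e$, and note that $U_{ef}\ne0$ requires $f$ to be active in $A$. If $A$ is not regular, the active pairs have total weight at most $8$, by Step 2 and (A.1). Then (A.11) follows from (A.10). If $A$ is regular, normalize $V_A=I$. By (A.7) and (A.8), the sum is $O(\|\xi_e\|)$. It vanishes unless $\|\kappa_e\|\le2c_0$, and (A.11) follows again.

Now suppose that $[n]$ is not regular. By Step 2, there is a set $R$ with $|R|\le8$ such that $U_{ef}=0$ unless $e$ or $f$ meets $R$. Since $U_{ef}=U_{fe}$,
$$\phi-\alpha=2\sum_{e\text{ meets }R}\ \sum_fU_{ef}-\sum_{e\text{ and }f\text{ meet }R}U_{ef},$$
where all sums are over disjoint $e,f$. By (A.1), (A.10) and (A.11), $|\phi-\alpha|\le Cc_0$. We fix $c_0$ so that this is at most $\min(\alpha,1-\alpha)$. Then $\phi\in[0,1]$.

**Step 5: The case where $[n]$ is regular.** Normalize $V_{[n]}=I$. By (A.3), deleting at most four observations changes this matrix by $O(\varepsilon^2)$. In particular, Step 3 applies to $[n]$ and to every $[n]\setminus e$, and the corresponding norms are equivalent up to a factor $2$. Write
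$$\theta_e\theta_f=1-(1-\theta_e)-(1-\theta_f)+(1-\theta_e)(1-\theta_f).$$
The factor $1-\theta_e$ vanishes unless $e$ is large. By (A.7), applied to $[n]\setminus e$, and by (A.8), the last three terms contribute $O(\varepsilon)$ to (2.2). Then (A.9) gives
$$\phi=(1-G)\alpha+G\,\psi(\mathcal W)+O(\varepsilon\eta^{-4}),\qquad G=K(L_{[n]}/\varepsilon^3).$$
With $\varepsilon=c_1\eta^5$ and $c_1$ small, the remainder is at most $\eta$ in absolute value. The main term lies in $[\eta,1-\eta]$, which completes the proof of Point 1. If $L_{[n]}\le\varepsilon^3/2$, then $[n]$ is regular and $G=1$, which gives Point 2. $\square$

### A.3 Theorem 3.2

Let $e=\{i,j\}$. Under $H_0$, $\kappa_e=(X_i-X_j)(u_i-u_j)$. Assumption 2 gives $\mathrm E[\kappa_e]=0$, hence $\mathrm E[V_{[n]}]=\Sigma_n$. Also,
$$\max(1,\|\kappa_e\|^q)\le\omega(X_i,u_i)\,\omega(X_j,u_j).$$

Under $Q_i\otimes Q_j$, the errors $u_i$ and $u_j$ can be swapped without changing the joint law, so $\kappa_e$ is symmetric. Moreover, $\int\omega\,dQ_i\le M^2$. Let $F$ be an odd function with $\|F(\kappa)\|\le\max(1,\|\kappa\|^q)$. Then
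$$\|\mathrm E[F(\kappa_e)]\|\le\int\omega\otimes\omega\ d|P_i\otimes P_j-Q_i\otimes Q_j|\le M^2(\delta_i+\delta_j).\tag{A.12}$$

For nonrandom positive definite $V$, let $\mu_e(V)=\mathrm E[V^{-1/2}\kappa_e\theta_e(V)]$. The integrand is odd in $\kappa_e$ and bounded by $c_0$. Because $\mathrm E[\kappa_e]=0$, we also have
$$\mu_e(V)=-\mathrm E[V^{-1/2}\kappa_e(1-\theta_e(V))].$$
This second integrand is odd and bounded by $(2/c_0)^{q-1}\lambda_{\min}(V)^{-q/2}\|\kappa_e\|^q$. Applying (A.12) to both expressions,
$$\|\mu_e(V)\|\le C(\delta_i+\delta_j)\min\{1,\lambda_{\min}(V)^{-q/2}\}.\tag{A.13}$$

Let $e,f$ be disjoint and $A=[n]\setminus(e\cup f)$. The observations in $e$, in $f$ and in $A$ are independent. Conditioning on those in $A$,
$$\mathrm E[U_{ef}]=w_ew_f\,\mathrm E\big[K(L_A/\varepsilon^3)\,h(\mathcal W_A)\,\mu_e(V_A)'\mu_f(V_A)\big].$$
We have $\sum_{e=\{i,j\}}w_e(\delta_i+\delta_j)\le n\delta$, and $|h|\le C$ uniformly in $\eta$. Therefore
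$$|\mathrm E[\phi]-\alpha|\le Cn^2\delta^2\max_{|A|=n-4}\mathrm E\big[1(L_A\le1)\min\{1,\lambda_{\min}(V_A)^{-q}\}\big].\tag{A.14}$$

For bounded $n$, both claims follow from (A.14). If $|A|=n-4$, (A.1) gives $\|\mathrm E[V_A]-\Sigma_n\|\le C$. Thus $\lambda_{\min}(\mathrm E[V_A])\ge\lambda n/2$ for large $n$. By Lemma B.3(b), the expectation in (A.14) is at most $Cn^{-q}$. This proves the first claim.

If the variables are bounded, so is $\kappa_e$. For large $n$, any $V$ with $\lambda_{\min}(V)\ge\lambda n/4$ then gives $\theta_e(V)=1$ almost surely, and $\mu_e(V)=0$. We may therefore replace the expectation in (A.14) by $P(\lambda_{\min}(V_A)<\lambda n/4)$. Lemma B.3(c) proves the second claim. $\square$

### A.4 Theorem 3.3

We may assume $q\le3$. Up to a constant within each stratum, $v_i$ equals $u_i+X_i'\Delta_n$. Let $Y_i=(\|X_i\|+|u_i+X_i'\Delta_n|)^2$. Then $\mathrm E[Y_i^q]\le C$ and $\|\kappa_{\{i,j\}}\|\le(Y_i+Y_j)/2$. By Lemma B.3(a), $V_{[n]}=\mathrm E[V_{[n]}]+o_p(n)$. Also, $\mathrm E[V_{[n]}]=\Sigma_n+O(n\|\Delta_n\|)$ and $\Sigma_n=O(n)$. This proves the last sentence of Point 2.

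In both cases of the theorem, the eigenvalues of $V_{[n]}$ are thus of exact order $n$, with probability tending to one. Moreover,
$$\sum_ew_e\|\kappa_e\|^3\le\sum_iY_i^3\le\Big(\sum_iY_i^q\Big)^{3/q}=O_p(n^{3/q}).$$
Hence $L_{[n]}=O_p(n^{3/q-3/2})=o_p(\varepsilon^3)$. Theorem 3.1 gives $\mathrm E|\phi-\psi(\mathcal W)|\to0$.

Disjoint pairs are independent. By (A.1), the entries of $\tilde X'u$ and of $\tilde X'\tilde X=\sum_{e=\{i,j\}}w_e(X_i-X_j)(X_i-X_j)'$ have variance $O(n)$. Therefore
$$T_{[n]}=\tilde X'u+m_n+O_p(\sqrt n\,\|\Delta_n\|).$$
Under the conditions of Point 2, $\mathcal W\to\infty$ in probability, and $\mathrm E[\phi]\to1$.

For Point 1, fix a unit vector $a$. For $e=\{i,j\}$, let
$$\zeta_e=w_e\,a'\Sigma_n^{-1/2}(X_i-X_j)(u_i-u_j),\qquad \zeta=\sum_e\zeta_e,\qquad N_e=\sum_{f\sim e}\zeta_f .$$
The $L^q$ norms of $\zeta_e$ and $N_e$ are $O(w_en^{-1/2})$ and $O(n^{-1/2})$. The variable $\zeta_e$ is centered and independent of $\zeta-N_e$. By Lemma B.3(a), $\sum_e\zeta_eN_e\to1$ in $L^1$. Let $F$ be bounded, with a bounded Lipschitz derivative. Then
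$$\mathrm E[\zeta F(\zeta)]=\sum_e\mathrm E\big[\zeta_e\{F(\zeta)-F(\zeta-N_e)\}\big]=\mathrm E\Big[F'(\zeta)\sum_e\zeta_eN_e\Big]+O\Big(\sum_e\mathrm E|\zeta_e||N_e|^{q-1}\Big).$$
The remainder is $O(n^{1-q/2})$, so $\mathrm E[\zeta F(\zeta)-F'(\zeta)]\to0$. The solutions of the Stein equation for Lipschitz test functions belong to this class of $F$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence $\zeta$ is asymptotically standard normal.

By the Cramér–Wold device, $\Sigma_n^{-1/2}\tilde X'u$ converges in law to $\mathcal N(0,I_k)$. The sequence $\Sigma_n^{-1/2}m_n$ is bounded. Along any subsequence on which it converges, $\mathcal W$ converges in law to the corresponding noncentral chi-squared variable, which has no atom at $x_\alpha$. Since $\psi(x)\to1(x>x_\alpha)$ uniformly outside any neighborhood of $x_\alpha$, Point 1 follows. $\square$

### A.5 Theorem 3.4

Let the $X_i$ be as in the benchmark model. Let $\epsilon_i$ be standard normal and $D_i$ be Bernoulli with parameter $p/n$, where $p\in[0,1]$. All these variables are independent. For a constant $\tau\ge1$ chosen below, set
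$$y_i=X_i'\beta_0+u_i,\qquad u_i=\epsilon_i+X_{i1}\big(\tau\sqrt n\,D_i+t/\sqrt n\big).$$
Let $R(p,t)$ be the rejection probability of $\varphi$. Then $R(0,t)=\Pi_\varphi(t)$. On the line $t=-\tau p$, we have $\mathrm E[u_i\mid X_i]=0$, so the null holds.

**Step 1: Curvature along the null.** Given the $X_i$ and $D_i$, the parameter $t$ shifts a standard Gaussian vector along a unit vector. The $b$-th derivative in $t$ of the conditional rejection probability is thus bounded by the $L^1$ norm of the $b$-th Hermite polynomial, which is at most $\sqrt{b!}$. An $a$-th derivative in $p$ is $n^{-a}$ times a sum of at most $n^a$ expected differences of order $a$ in the $D_i$. Hence
$$|\partial_p^a\partial_t^bR|\le2^a\sqrt{b!}.\tag{A.15}$$

Let $\bar R(p)=R(p,-\tau p)$. By (A.15),
$$\bar R''(0)\ge\tau^2\rho-4\tau-4,\qquad|\bar R'''|\le3(\tau+2)^3.$$
Choose $\tau$ so that $\tau^2\rho-4\tau-4\ge2$, and let $p^*=1/\{3(\tau+2)^3\}$. Then $\bar R''\ge1$ on $[0,p^*]$. For $p\le p^*$, it follows that $\bar R(0)-2\bar R(p/2)+\bar R(p)\ge p^2/4$. Therefore
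$$\max_{p'\in\{0,\,p/2,\,p\}}|\bar R(p')-\alpha|\ge p^2/16.\tag{A.16}$$

**Step 2: The distributions belong to $\mathcal P_n(d)$.** Let $P^{(p)}$ be the law of $(X_i,u_i)$ when $t=-\tau p$. For $p\le p^*$,
$$\int\omega\,d|P^{(p)}-P^{(0)}|\le C\Big\{\frac pn(\tau\sqrt n)^q+\frac{\tau p}{\sqrt n}\Big\}\le C_1\,p\,n^{q/2-1},$$
where $C_1$ depends on $(k,q,\tau)$. The law of $X_i$ does not depend on $p$, and $\|X_i\|$ is constant. The product of the marginals of $P^{(p)}$ is thus at most the same distance from $P^{(0)}$. This gives $\delta\le2C_1p\,n^{q/2-1}$.

Take $p=\min\{p^*,1/(2C_1)\}\,d\,n^{1-q/2}$. The three distributions in (A.16) satisfy $\delta\le d$ and $\mathrm E[\omega(X_i,u_i)]\le M_0+1$. Since $\mathrm{Var}(u_i\mid X_i)\ge1$, they also satisfy
$$\Sigma_n\succeq\mathrm E[\tilde X'\tilde X]=(n-S)I_k\succeq(n/2)I_k .$$
They therefore belong to $\mathcal P_n(d)$, and (A.16) proves the theorem. $\square$

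### A.6 Corollary 3.5

In the benchmark model, $\Sigma_n=\mathrm E[\tilde X'\tilde X]=(n-S)I_k$. Point 2 thus follows from Theorems 3.1–3.3.

For Point 1, (A.15) with $(a,b)=(0,4)$ gives, for any $t\neq0$,
$$\Pi_{\varphi_n}''(0)\ge t^{-2}\{\Pi_{\varphi_n}(t)+\Pi_{\varphi_n}(-t)-2\Pi_{\varphi_n}(0)\}-t^2 .$$
Since $(n-S)/n\ge1/2$, the lower limit of the right-hand side is at least $2t^{-2}\{\Pi^*(t^2/2)-\alpha\}-t^2$. Letting $t\to0$,
$$\liminf_{n\to\infty}\Pi_{\varphi_n}''(0)\ge\Pi^{*\prime}(0)=\tfrac12\{P(\chi^2_{k+2}>x_\alpha)-\alpha\}>0.$$
We apply Theorem 3.4 with $\rho=\Pi^{*\prime}(0)/2$. $\square$

### A.7 Proposition 3.6

Under $H_0$, the SR statistic is $(\sum_i\tilde X_iu_i)^2/\sum_i\tilde X_i^2\tilde u_i^2$, where $\tilde u$ is $u$ demeaned within strata.

Under a uniform permutation, stratum $s$ contributes $J_s/(m-1)$ to the variance of the score and $J_s/m$ to the mean of the denominator, where $J_s=\sum_{i\in s}\tilde X_i^2\sum_{i\in s}\tilde u_i^2$. The $J_s$ are i.i.d. and bounded, with positive mean, and strata are permuted independently. The permutation distribution therefore converges to that of $\frac m{m-1}\chi^2_1$, and the critical value tends to $\frac m{m-1}x_\alpha$.

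Let $\sigma_i^2=\mathrm E[u_i^2\mid X_i]$. For two observations $1,2$ of the same stratum, let $a=\mathrm E[\tilde X_1^2\sigma_1^2]$ and $b=\mathrm E[\tilde X_1^2\sigma_2^2]$. Direct computation gives
$$a=\frac{(m-1)(m+t(m-1))}{4m^2},\qquad a-b=\frac{t(m-2)}{4m}.$$
Under the true distribution, the score has variance $na$. The denominator has mean $n\bar a$, where $\bar a=\{(m-1)^2a+(m-1)b\}/m^2$. Since strata are i.i.d., the statistic converges in law to $(a/\bar a)\chi^2_1$. The stated limit follows from
$$\frac m{m-1}\,\frac{\bar a}a=1-\frac{a-b}{ma}.$$
Finally, $(a-b)/(ma)\ge t/(4m)$ and $p_1$ is decreasing, which gives the inequality. $\square$

## B Technical lemmas

**Lemma B.1.** *For $0\le j\le4$ and $x\ge0$,*
$$|g^{(j)}(x)|+|h^{(j)}(x)|\le C\eta^{-j}(1+x)^{-1-j},$$
*where $C$ depends only on $(k,\alpha,K)$.*

*Proof.* On $[0,x_\alpha/2]$ we have $\psi=\eta$. Since $\int(\psi-\alpha)p_k=0$, on this interval
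$$g(x)=\frac{\alpha-\eta}2\int_0^1t^{k/2-1}e^{x(1-t)/2}dt .$$
This function extends smoothly to $0$ and has bounded derivatives. For $x\ge x_\alpha/2$, a change of variables gives
$$g(x)=\frac1x\int_0^\infty\{\psi(x+2t)-\alpha\}(1+2t/x)^{k/2-1}e^{-t}dt .$$
The $j$-th derivative in $x$ of $(1+2t/x)^{k/2-1}$ is bounded by $Cx^{-j}(1+t)^k$. For $j\ge1$, $\psi^{(j)}$ is $O(\eta^{-j})$ and vanishes beyond $2x_\alpha+1$. Leibniz's rule gives the bound for $g$. The bound for $h$ follows by differentiating under the integral that defines it. $\square$

The next lemma is the generalized Hölder inequality of Finner (1992, Theorem 2.1).

**Lemma B.2.** *Let $O_1,\dots,O_n$ be independent. For $l$ in a finite set, let $Y_l$ be a bounded function of $(O_i)_{i\in I_l}$. Let $p_l\ge0$ satisfy $\sum_{l:\,i\in I_l}p_l\le1$ for all $i$. Then*
$$\log\mathrm E\exp\Big(\sum_lp_lY_l\Big)\le\sum_lp_l\log\mathrm E\,e^{Y_l}.$$

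The usual proof of Bernstein's inequality therefore applies to such sums. If $|Y_l|\le b$ and $\sum_lp_l\mathrm E[Y_l^2]\le\sigma^2$, then
$$P\Big(\Big|\sum_lp_l(Y_l-\mathrm E[Y_l])\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2bx}\Big).\tag{B.1}$$

**Lemma B.3.** *Suppose that observations are independent and that $\max_e\mathrm E\|\kappa_e\|^q\le M'$ for some $q>2$. Let $A\subset[n]$ and $\lambda'>0$. The following hold, with constants and rates that depend only on $(k,q,M',\lambda')$.*

- *(a) $\mathrm E\|V_A-\mathrm E[V_A]\|=o(n)$.*
- *(b) If $\lambda_{\min}(\mathrm E[V_A])\ge\lambda'n$, then $P(L_A\le1,\ \lambda_{\min}(V_A)<n/C)\le Cn^{-q}$.*
- *(c) If, in addition, the $\kappa_e$ are uniformly bounded, then $P(\lambda_{\min}(V_A)<\lambda'n/2)\le Ce^{-n/C}$, where $C$ also depends on the bound.*

*Proof.* We may assume that $n$ is large. All sums are over pairs in $A$. Fix $a\in(1/q,1/2)$, let $\bar\kappa_e=\kappa_e1(\|\kappa_e\|\le n^a)$, and define
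$$\bar V=\sum_{e\sim f}w_ew_f\bar\kappa_e\bar\kappa_f',\qquad \bar D=\sum_ew_e\|\bar\kappa_e\|^2,\qquad N=\sum_ew_e1(\|\kappa_e\|>n^a).$$
By (A.1), the Cauchy–Schwarz inequality and the moment bound, $\mathrm E\|V_A-\bar V\|=o(n)$.

The weights $w_ew_f/4$, indexed by $e\sim f$, satisfy the condition of Lemma B.2. So do the weights $w_e$. We apply (B.1) to the entries of $\bar V/4$ and to $\bar D$, with $b=n^{2a}$ and $\sigma^2=Cn^{1+2a}$. Integrating the tail gives $\mathrm E\|\bar V-\mathrm E[\bar V]\|=O(n^{1/2+a})$, which proves (a). For (c), we apply (B.1) directly to the entries of $V_A/4$, with $b=C$ and $\sigma^2=Cn$.

We turn to (b). We have $\mathrm E[N]\le M'n^{1-aq}$. Lemma B.2 gives $\mathrm E[e^{sN}]\le\exp(e^s\mathrm E[N])$ for $s>0$. Take $e^s=n^{aq-1}$ and $N_0=q/(aq-1)$. Markov's inequality then gives $P(N>N_0)\le Cn^{-q}$. Together with (B.1), this shows that, outside an event of probability at most $Cn^{-q}$,
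$$\lambda_{\min}(\bar V)\ge\lambda'n/2,\qquad\bar D\le Cn,\qquad N\le N_0.\tag{B.2}$$

Suppose that (B.2) holds and $L_A\le1$. Let $\nu^2=\lambda_{\min}(V_A)$, with $\nu>0$, and let $t$ be a corresponding unit eigenvector. Since $|t'\kappa_e|\le\nu\|\kappa_e\|_{V_A}$, we have $\sum_ew_e|t'\kappa_e|^3\le\nu^3$. Put $x_e=t'\bar\kappa_e$ and $y_e=t'(\kappa_e-\bar\kappa_e)$. By (B.2) and Hölder's inequality,
$$\sum_ew_ex_e^2\le Cn,\qquad\sum_ew_ey_e^2\le\nu^2N_0^{1/3}.$$
For any two real arrays $(\phi_e)$ and $(\phi_e^*)$, the Cauchy–Schwarz inequality and (A.1) give
$$\Big|\sum_{e\sim f}w_ew_f\phi_e\phi_f^*\Big|\le2\Big(\sum_ew_e\phi_e^2\Big)^{1/2}\Big(\sum_ew_e\phi_e^{*2}\Big)^{1/2}.$$
Consequently,
$$\nu^2=\sum_{e\sim f}w_ew_f(x_e+y_e)(x_f+y_f)\ge\lambda'n/2-C\nu\sqrt n-C\nu^2 .$$
This forces $\nu^2\ge n/C$ for a large enough $C$, which proves (b). $\square$
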